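\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\uncut}{uncut}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\title{On the Limits of Computing the Security Index\\ Beyond Total Unimodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The security index of a measurement is the size of the sparsest unobservable attack on it. Sou, Sandberg and Johansson showed that $l_1$ relaxation computes it exactly for totally unimodular matrices. More generally, if the nonzero entries of all minimal attacks differ in magnitude by at most a factor $\rho$, then $l_1$ relaxation is within a factor $\rho$ of optimal. This paper gives matching lower bounds for $\rho=2,4,8,\ldots$. Under the Unique Games Conjecture, achieving $\rho-\epsilon$ is NP-hard, even for power networks with unit reactances and some protected meters. Unconditionally, a linear relaxation that achieves $\rho-\epsilon$ for all meter costs needs size $2^{m^{\Omega(1)}}$ in the worst case, where $m$ is the number of measurements. In addition, for integer matrices with subdeterminants at most $\Delta$ in magnitude, the worst-case factor of $l_1$ relaxation is exactly $\Delta^2$.
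\end{abstract}

\begin{IEEEkeywords}
Power network state estimation, security index, $l_1$ relaxation, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}
The control center of a power network estimates the network state from remote meters, and it screens their readings with a residual test. An attacker who alters several readings consistently can pass this test \cite{LNR}. The security index \cite{STJ} is the least number of meters that such an attacker must control in order to change one specified reading. It tells the operator where protection is most needed.

Computing the index is NP-hard in general \cite{HJJSS}. However, Sou, Sandberg and Johansson \cite{SSJ} proved that $l_1$ relaxation (basis pursuit) finds it exactly when the measurement matrix is totally unimodular. This covers networks in which only line flows are metered. Their proof has two ingredients. The basic solutions of the relaxation are integral, so no nonzero entry is smaller than one in magnitude. Also, some sparsest attack has no entry larger than one in magnitude.

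If these two bounds differ by a factor $\rho$, called the dynamic range below, the same reasoning makes $l_1$ relaxation a $\rho$-approximation. The reasoning is crude, and one might expect a better algorithm to lose much less than $\rho$.

This paper shows that none does when $\rho\ge2$ is a power of two. For polynomial-time algorithms the statement assumes the Unique Games Conjecture and ${\rm P}\ne{\rm NP}$. For linear relaxations of polynomial size whose constraints do not depend on the meter costs, it needs no assumption. A separate example settles the most direct extension of \cite{SSJ}. If the bound on the subdeterminants of an integer matrix is raised from $1$ to $\Delta$, then the worst-case factor of $l_1$ relaxation rises from $1$ to exactly $\Delta^2$.

{\bf Outline:} Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:related} relates them to earlier work. Section~\ref{sec:proof} proves the theorems, and Section~\ref{sec:num} works out a small instance. Three supporting propositions are proved in the Appendix.

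\section{State Estimation and the Security Index}\label{sec:model}
\subsection{Power network model}
Let $B$ be the bus--line incidence matrix of a network, without the row of the reference bus. Let $D$ be the diagonal matrix of reciprocal line reactances. In the DC power flow model, phase angles $\theta$ produce the readings $H\theta$, where
\begin{equation}\label{eq:H}
H=\begin{bmatrix}PDB^T\\ QBDB^T\end{bmatrix}.
\end{equation}
Here $P$ selects the metered line flows and $Q$ selects the metered bus injections.

\subsection{Unobservable attacks}
Adding a vector $z=Hx$ to the readings has the same effect as changing the state by $x$. Hence it leaves the estimation residual unchanged. The security index of measurement $k$ is the least cardinality $\|z\|_0$ of such a vector with $z(k)=1$. If the meters in a set $\I$ are protected, then $z$ must also vanish on $\I$.

\section{Problem Statement and Main Results}\label{sec:main}
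\subsection{Problem statement}
Let $A$ be a rational $m\times n$ matrix, $k$ a row index and $\I$ a set of row indices. An \emph{attack} is a vector $z=Ax$, $x\in\R^n$, with $z(k)=1$ and $z(\I)=0$. It is assumed that an attack exists. The security index is
\begin{equation}\label{eq:l0}
\sigma=\min\{\|z\|_0 : z\text{ is an attack}\}.
\end{equation}
To approximate it within a factor $\alpha$ means to output a number in $[\sigma,\alpha\sigma]$. For meter costs $c\in\R^m_+$, let $\sigma_c$ be the least value of $\sum_{j\in\supp z}c_j$ over all attacks $z$.

An attack $z$ is \emph{minimal} if no attack has support strictly inside $\supp z$. In that case $z$ is the only attack supported in $\supp z$. Indeed, the line through two such attacks would contain one with smaller support. In particular, there are finitely many minimal attacks.

\begin{definition}
Let $\gamma$ and $\delta$ be the largest and the smallest magnitude among the nonzero entries of all minimal attacks. The {\bf dynamic range} of the instance is $\gamma/\delta$.
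\end{definition}

\subsection{$l_1$ relaxation}
The $l_1$ relaxation of (\ref{eq:l0}) is
\begin{equation}\label{eq:l1}
\min\{\|z\|_1 : z\text{ is an attack}\}.
\end{equation}
The \emph{$l_1$ approach} returns an optimal solution of (\ref{eq:l1}) that is a minimal attack. The following statement is a routine extension of the result in \cite{SSJ}, which corresponds to $\Delta=1$.

\begin{proposition}\label{prop:upper}
The $l_1$ approach can be carried out in polynomial time. If the dynamic range is at most $\rho$, it returns an attack of cardinality at most $\rho\sigma$. If $A$ is an integer matrix whose subdeterminants are at most $\Delta$ in magnitude, then the dynamic range is at most $\Delta^2$.
\end{proposition}

To compare (\ref{eq:l1}) with other linear programs, the following notion is used.

\begin{definition}
A {\bf linear relaxation} of an instance is a system of linear constraints on $y\in\R^m$ and any auxiliary variables, in which $y$ can be the indicator vector of the support of any attack. Its {\bf size} is the number of variables plus the number of constraints. It has {\bf gap} at most $\alpha$ if $c^Ty\ge\sigma_c/\alpha$ for every feasible $y$ and every $c\in\R^m_+$.
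\end{definition}

The constraints may depend on $A$, $k$ and $\I$ in any way, but not on $c$. Problem (\ref{eq:l1}) corresponds to the constraints that $Ax$ is an attack and $-\gamma y\le Ax\le\gamma y$. This relaxation has size $O(m+n)$, and its gap is at most the dynamic range (see Appendix~A).

\subsection{Statement of main results}
\begin{theorem}\label{thm:hard}
Fix an integer $t\ge1$ and $\epsilon\in(0,1)$, and let $\rho=2^t$. Assume the Unique Games Conjecture. Then it is NP-hard to approximate $\sigma$ within a factor $\rho-\epsilon$ on instances with dynamic range at most $\rho$. This holds under either of the following restrictions:
\begin{enumerate}
\item[(a)] $A$ has entries in $\{0,\pm1\}$ and $\I=\emptyset$;
\item[(b)] $A$ is a matrix $H$ as in (\ref{eq:H}) with unit reactances, and $\I$ may contain both flow and injection meters.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lp}
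Fix $t$, $\epsilon$ and $\rho=2^t$ as above. There is $\xi>0$ such that, for infinitely many $m$, some $m\times n$ instance with $n\le m$, $\I=\emptyset$ and dynamic range at most $\rho$ has no linear relaxation of gap at most $\rho-\epsilon$ and size less than $2^{m^\xi}$.
\end{theorem}

\begin{theorem}\label{thm:delta}
For all integers $\Delta\ge2$ and $M\ge1$ there is an instance with $\I=\emptyset$ and an integer matrix whose subdeterminants are at most $\Delta$ in magnitude, such that (\ref{eq:l1}) has a unique optimal solution $z^\star$ and
\[
\|z^\star\|_0=M\Delta^2+1,\qquad \sigma\le M+\Delta^2 .
\]
Hence, over matrices with this subdeterminant bound, the supremum of the approximation factor of the $l_1$ approach is exactly $\Delta^2$.
\end{theorem}

\begin{remark}
A proof of the Unique Games Conjecture \cite{Khot} is announced in the preprint \cite{OAI}. Granting that proof, the assumption in Theorem~\ref{thm:hard} can be dropped. The other two theorems do not use the conjecture.
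\end{remark}

\begin{remark}
If $\rho>2$ is not a power of two, Theorems~\ref{thm:hard} and~\ref{thm:lp} exclude the factors below $2^{\lfloor\log_2\rho\rfloor}$. They are then tight only up to a factor less than two. Theorem~\ref{thm:delta} concerns the $l_1$ approach alone. It does not exclude better algorithms for bounded subdeterminants.
\end{remark}

\section{Related Work}\label{sec:related}
\subsection{Rationale of the dynamic range}
The ratio of the largest to the smallest nonzero entry of the basic solutions is a known condition measure, used by Kitahara and Mizuno \cite{KM} to analyze the simplex method. A close relative is the circuit imbalance $\kappa$ of the subspace $W=\{Ax: A(\I,:)x=0\}$ \cite{ENV}. This is the largest ratio between the magnitudes of two nonzero entries of a support-minimal vector of $W$. A minimal attack is such a vector and has an entry equal to one, so the dynamic range is at most $\kappa^2$. The instances in Theorems~\ref{thm:hard} and~\ref{thm:lp} satisfy $\kappa\le\rho$. Thus both theorems also hold with circuit imbalance in place of dynamic range, although they are not shown to be tight in that form.

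Classical matroid theory explains why the theorems start at $\rho=2$.

\begin{proposition}\label{prop:two}
If the dynamic range is less than $2$, then the $l_1$ approach is exact after a row scaling that can be computed in polynomial time.
\end{proposition}

Exact solvability therefore extends to every dynamic range below $2$. Under the Unique Games Conjecture and ${\rm P}\neq{\rm NP}$, the best achievable factor jumps to $2$ at range $2$. It also matters that the data are real, as the complex analogue of \cite{SSJ} fails.

\begin{proposition}\label{prop:complex}
Allow $x\in\mathbb{C}^n$, and let $A$ have entries in $\mathbb{Q}(e^{{\rm i}\pi/3})$. It is NP-hard to approximate $\sigma$ within any constant factor, even if every subdeterminant of $A$ has modulus $0$ or $1$.
\end{proposition}

\subsection{Relationship with hardness results}
For unrestricted matrices, problem (\ref{eq:l0}) is NP-hard to approximate within every constant factor \cite{ABSS,AK}. For power networks, Hendrickx et al.\ \cite{HJJSS} prove NP-hardness with unit reactances, and they solve the fully metered case by minimum cut. These lower bounds do not track the dynamic range, and no earlier bound matching Proposition~\ref{prop:upper} appears to be known.

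For $t=1$, the instances below are edge deletion problems in a rooted signed graph. Lee and Wahlstr\"om \cite{LW} give a $2$-approximation for rooted vertex deletion in biased graphs. They note that this more general problem contains vertex cover, but that reduction relies on deleting vertices.

Several ideas in the proof are borrowed. Tying each variable to two reference values appears in \cite{HJJSS}. Composing a linear system with itself to amplify a gap appears in \cite{ABSS}. The rounding in Lemma~\ref{lem:block} is the correlated sampling of \cite{KT}, and applying it to one coordinate of a product is familiar from parallel repetition \cite{Hol}. The new point is a block that nearly doubles the gap while at most doubling the dynamic range.

\subsection{Relationship with other condition measures}
For sparse least squares, \cite{LMW} studies whether a linear loss in a restricted spectral condition number is unavoidable. There the equations need only hold approximately, and the parameter is different. Integer programs given by a totally unimodular matrix with a few extra rows and bounded subdeterminants are studied in \cite{AFJ}. The matrix in Theorem~\ref{thm:delta} has this shape, with two extra rows that measure winding numbers on a torus.

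\section{Proof of the Main Results}\label{sec:proof}
\subsection{Definitions}
A weighted graph on $V$ is identified with a symmetric probability distribution $G$ on ordered pairs of distinct vertices. Its marginal on $V$ is denoted $\pi$. Define
\[
\uncut(G)=\min_{\chi:V\to\{\pm1\}}\ \Pr_{(u,v)\sim G}[\chi(u)=\chi(v)].
\]
The maximum cut has value $1-\uncut(G)\ge1/2$. Two published results are used.

\begin{theorem}[\cite{KKMO,MOO}]\label{thm:kkmo}
Assume the Unique Games Conjecture. For all $\eta\in(0,1/2)$ and $\zeta>0$, it is NP-hard to distinguish $\uncut(G)\le\eta+\zeta$ from $\uncut(G)\ge\arccos(1-2\eta)/\arccos(-1)-\zeta$.
\end{theorem}

Since $\arccos(1-2\eta)\ge2\sqrt\eta$, for every $C>1$ there is a constant $\eta\in(0,1/C)$ for which it is NP-hard to distinguish
\begin{equation}\label{eq:gap}
\uncut(G)\le\eta\qquad\text{from}\qquad\uncut(G)\ge C\eta .
\end{equation}
The edge weights may be taken to be polynomially bounded integers, because rounding the probabilities to multiples of $|V|^{-3}$ changes $\uncut(G)$ by $O(1/|V|)$.

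A \emph{Max-Cut relaxation} consists of a polytope that depends only on $V$, a point in it for each cut, and a linear objective for each graph that equals the cut value at these points. Its integrality gap is the worst ratio of its optimum to the maximum cut.

\begin{theorem}[{\cite[Corollary 1.3]{KMR}}]\label{thm:kmr}
For every $\zeta>0$ there is $\xi'>0$ such that no family of Max-Cut relaxations with fewer than $2^{|V|^{\xi'}}$ inequalities has integrality gap less than $2-\zeta$.
\end{theorem}

The hard instances are defined next.

\begin{definition}[The block]
Fix $V$ and an integer $N\ge1$, and let $U=V^N$. Let $J_1=U\times\{\pm1\}$. Let $J_2$ be the set of ordered pairs $(a,b)\in U^2$ that differ in exactly one coordinate, and let $J$ be the disjoint union of $J_1$ and $J_2$. For $\tau\in\R$ and $f\in\R^U$ define
\[
R_{(a,s)}(\tau,f)=f(a)+s\tau\quad\text{on }J_1,\qquad
R_{(a,b)}(\tau,f)=f(a)+f(b)\quad\text{on }J_2 .
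\]
\end{definition}

\begin{definition}[The matrix]\label{def:matrix}
The variables are a scalar $x_0$ and a vector $x_w\in\R^U$ for each word $w$ over $J$ of length less than $t$. Define linear forms by
\[
L_\emptyset=x_0,\qquad L_{wj}=R_j(L_w,x_w)\quad(j\in J).
\]
The rows of $A$ are $L_\emptyset$, which is row $k$, and $L_w$ for $w\in J^t$. No row is protected.
\end{definition}

The entries of $A$ lie in $\{0,\pm1\}$. It has $m=1+|J|^t$ rows, and $n\le m$ because $|J|\ge2|U|$. It depends only on $V$, $N$ and $t$. The graph enters through the costs.

\begin{definition}[The costs]
Let $G_N$ be the following distribution on $J_2$. Choose $i\in\{1,\ldots,N\}$ uniformly, draw $(a_i,b_i)$ from $G$, and draw $a_l=b_l$ independently from $\pi$ for each $l\ne i$. For an integer $K\ge1$, put
\[
c_{(a,s)}=\prod_{l=1}^N\pi(a_l),\qquad c_{(a,b)}=K\,G_N(a,b).
\]
Row $w=j_1\cdots j_t$ has cost $c_w=c_{j_1}\cdots c_{j_t}$, and row $k$ has cost zero. The {\bf value of the block} is
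\[
\nu=\min_{f\in\R^U}\ \sum_{j\,:\,R_j(1,f)\ne0}c_j .
\]
\end{definition}

\subsection{Proof of Theorems~\ref{thm:hard} and~\ref{thm:lp}}
Three lemmas are needed. The first shows that each level of the construction at most doubles the dynamic range.

\begin{lemma}\label{lem:range}
The matrix $A$ has full column rank. Its dynamic range and its circuit imbalance are at most $2^t$.
\end{lemma}
\begin{proof}
The two values $f(a)\pm\tau$ determine $f(a)$ and $\tau$. Working from the longest words to the shortest, $Ax$ therefore determines $x$.

Let $\phi:\R\to\{0,\pm1\}$ be any odd function, applied entrywise. Then
\begin{equation}\label{eq:odd}
R_j(\phi(\tau),\phi(f))\in\{0,\pm1,\pm2\},\quad\text{and this value is $0$ if }R_j(\tau,f)=0 .
\end{equation}
Given $x\ne0$, we construct $x'\ne0$ such that every word $w$ satisfies
\begin{equation}\label{eq:inv}
L_w(x')\ne0\quad\Longrightarrow\quad L_w(x)\ne0\ \text{ and }\ 1\le|L_w(x')|\le2^{|w|}.
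\end{equation}
The words are processed in order of length, by the following rule. If $L_w(x')=0$, set $x'_w=0$. Otherwise let $\phi$ send $\pm L_w(x)$ to $\pm1$ and all other numbers to $0$, and set $x'_w=L_w(x')\phi(x_w)$. In the first case $L_{wj}(x')=0$. In the second,
\[
L_{wj}(x')=L_w(x')\,R_j(1,\phi(x_w)).
\]
By (\ref{eq:odd}), property (\ref{eq:inv}) passes from $w$ to $wj$ in both cases.

If $x_0\ne0$, start from $x'_0=1$. If $x_0=0$, let $w$ be a shortest word with $x_w\ne0$, so that $L_w(x)=0$. Start from $x'_0=0$, and make one exception to the rule by setting $x'_w=\sign(x_w)$. Then $L_{wj}(x')=R_j(0,\sign(x_w))$, and (\ref{eq:odd}) again gives (\ref{eq:inv}).

Thus $Ax'$ is nonzero, is supported in $\supp(Ax)$, and has nonzero magnitudes in $[1,2^t]$. If $Ax$ is support-minimal, it is a multiple of $Ax'$. If it is a minimal attack, it equals $Ax'$, since $x'_0=1$.
\end{proof}

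The second lemma shows that the values of the levels multiply.

\begin{lemma}\label{lem:power}
$\sigma_c=\nu^t$.
\end{lemma}
\begin{proof}
Let $w$ have length $t-d$, and fix $L_w=\tau$. Consider the total cost $\sum c_{w'}$ of the words $w'\in J^d$ with $L_{ww'}\ne0$, where the empty word has cost one. Minimize it over the variables $x_u$ for which $w$ is a prefix of $u$. We claim that the minimum is $0$ if $\tau=0$ and $\nu^d$ otherwise.

This is clear for $d=0$. For $d\ge1$, once $x_w$ is fixed the subproblems at the words $wj$ involve disjoint variables. By induction the minimum is
\[
\nu^{d-1}\min_{x_w}\sum_{j\,:\,R_j(\tau,x_w)\ne0}c_j .
\]
The claim follows by homogeneity of $R_j$. The lemma is the case $d=t$, $\tau=1$.
\end{proof}

The third lemma is the main step. It shows that an attacker gains almost nothing from vectors $f$ other than $f=0$, which costs $2$, and those that encode a cut of the whole graph.

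\begin{lemma}\label{lem:block}
$\displaystyle 1+\min\{1,K\uncut(G)\}-\frac{K}{2\sqrt N}\ \le\ \nu\ \le\ 1+K\uncut(G)$.
\end{lemma}
\begin{proof}
For $\chi:V\to\{\pm1\}$ define
\begin{equation}\label{eq:fchi}
f_\chi(a)=\prod_{l=1}^N\chi(a_l).
\end{equation}
Exactly one of $f_\chi(a)\pm1$ is nonzero, so the rows in $J_1$ cost $1$. If $a$ and $b$ differ in coordinate $i$ only, then $f_\chi(a)+f_\chi(b)\ne0$ exactly when $\chi(a_i)=\chi(b_i)$. An optimal $\chi$ gives the upper bound.

For the lower bound, fix any $f$ and put
\[
\mu=\Pr_{a\sim\pi^N}[f(a)\ne0],\qquad e=\Pr_{(a,b)\sim G_N}[f(a)+f(b)\ne0].
\]
At least one of $f(a)\pm1$ is nonzero, and both are if $f(a)=0$. Hence $f$ costs at least $2-\mu+Ke$. It suffices to prove
\begin{equation}\label{eq:key}
\mu\uncut(G)\le e+\frac1{2\sqrt N},
\end{equation}
since the cost is then at least $1+(1-\mu)+\mu K\uncut(G)-K/(2\sqrt N)$.

For a coordinate $i$, let $g:V\to\R$ be the random function obtained from $f$ by drawing the other coordinates independently from $\pi$. Define
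\[
p_i(v)=\Pr[g(v)\ne0],\qquad e_i(u,v)=\Pr[g(u)+g(v)\ne0].
\]
Then $e=\frac1N\sum_i\E_G\,e_i$. In $L^2(\pi^N)$, the function $a\mapsto p_i(a_i)-\mu$ is the orthogonal projection of $\mathbf 1[f\ne0]-\mu$ onto the mean-zero functions of $a_i$. These $N$ subspaces are mutually orthogonal, so $\sum_i\E_\pi(p_i-\mu)^2\le\mu(1-\mu)\le1/4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:flat}
\frac1N\sum_i\E_\pi|p_i-\mu|\le\frac1{2\sqrt N}.
\end{equation}

Now fix $i$ and draw independent copies $g_1,g_2,\ldots$ of $g$. Let $\chi(v)$ be the sign of the first nonzero number among $g_1(v),g_2(v),\ldots$, and let $\chi(v)=1$ if there is none. Put $q(u,v)=\Pr[\chi(u)=\chi(v)]$. Every outcome $\chi$ is a cut, so $\E_G\,q\ge\uncut(G)$.

Suppose $p_i(u)>0$, and consider the first $l$ with $(g_l(u),g_l(v))\ne(0,0)$. If $g_l(u)+g_l(v)=0$, then $\chi(u)\ne\chi(v)$. Therefore
\[
q(u,v)\le\frac{e_i(u,v)}{\Pr[(g(u),g(v))\ne(0,0)]}\le\frac{e_i(u,v)}{p_i(u)} .
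\]
So $p_i(u)q(u,v)\le e_i(u,v)$, which also holds if $p_i(u)=0$. As $q\le1$, it follows that
\[
\mu\,q(u,v)\le e_i(u,v)+|p_i(u)-\mu| .
\]
Taking the expectation over $G$ gives $\mu\uncut(G)\le\E_G\,e_i+\E_\pi|p_i-\mu|$. Averaging over $i$ and applying (\ref{eq:flat}) proves (\ref{eq:key}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $C$ be a large integer and take $\eta$ as in (\ref{eq:gap}). Set $K=\lceil1/(C\eta)\rceil\le2/(C\eta)$ and $N=(CK)^2$. These are constants, so $A$ has polynomial size. By Lemma~\ref{lem:block}, $\nu\le1+2/C$ in the first case of (\ref{eq:gap}), and $\nu\ge2-1/C$ in the second.

The costs have a polynomially bounded common denominator $S$, which may be chosen with $S\ge Cm$. Form $\tilde A$ by keeping row $k$ and taking $Sc_w+1$ copies of each row $w\in J^t$. Repeating rows does not change the dynamic range or the circuit imbalance. By Lemma~\ref{lem:power}, the security index $\sigma$ of $\tilde A$ lies between $S\nu^t$ and $S\nu^t+m$. In the two cases, respectively,
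\[
\sigma\le S\big((1+2/C)^t+1/C\big)\qquad\text{and}\qquad\sigma\ge S(2-1/C)^t .
\]
The ratio of these bounds tends to $2^t$ as $C\to\infty$. Together with Lemma~\ref{lem:range}, this proves (a).

For (b), $\tilde A$ is realized by a network with unit reactances. Call a bus \emph{pinned} if it is joined to the reference bus by a line with a protected flow meter. No attack changes its angle. To force the angle changes on a set $X$ of buses to sum to zero, add a pinned bus, join it to each bus of $X$ by an unmetered line, and give it a protected injection meter.

Create a bus for each variable $x_w(a)$, and two buses $p_w$, $q_w$ for each word of length at most $t$. Use the same symbols for their angle changes, and impose
\begin{align*}
p_w+q_w&=0, & q_{w(a,1)}+x_w(a)+p_w&=0,\\
q_{w(a,b)}+x_w(a)+x_w(b)&=0, & q_{w(a,-1)}+x_w(a)+q_w&=0 .
\end{align*}
With $x_0=p_\emptyset$, these equations say exactly that $p_w=-q_w=L_w(x)$ for all $w$. Finally, for each row $L_w$ of $\tilde A$, counted with multiplicity, join $p_w$ to a new pinned bus by a line with an unprotected flow meter. The attacks of this network are those of $\tilde A$, padded with zeros. Hence the security index and the dynamic range are the same.
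\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $K=3$, and fix $N$ so large that
\[
\lambda\triangleq\frac{\big(2-3/(2\sqrt N)\big)^t}{2^t-\epsilon}>1 .
\]
Take $A$ from Definition~\ref{def:matrix}. Its dynamic range is at most $2^t$ by Lemma~\ref{lem:range}, and $m=|V|^{O(1)}$. Consider a linear relaxation with gap at most $2^t-\epsilon$. Add variables $d_{uv}\in[0,1]$ for distinct $u,v\in V$, and add the constraints
\begin{align}
\sum_{s\in\{\pm1\}^t}y_{(a^1,s_1)\cdots(a^t,s_t)}&=1&&\text{for all }a^1,\ldots,a^t\in U,\label{eq:c1}\\
y_w&\le d_{a_ib_i}&&\text{if $w$ has a letter $(a,b)\in J_2$ with $a_i\ne b_i$.}\label{eq:c2}
\end{align}

For a cut $\chi$, take $f_\chi$ from (\ref{eq:fchi}), and set $x_0=1$ and recursively $x_w=L_wf_\chi$. This gives an attack with $L_{j_1\cdots j_t}=\prod_lR_{j_l}(1,f_\chi)$. The indicator vector $y$ of its support satisfies (\ref{eq:c1}) and (\ref{eq:c2}) with $d_{uv}=\mathbf 1[\chi(u)=\chi(v)]$. Choose one such feasible point for each cut, and add box constraints that contain these finitely many points. With the objective $\E_G(1-d_{uv})$, the result is a Max-Cut relaxation. Its size is at most a constant times the original size, plus $|V|^{O(1)}$.

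To bound its integrality gap, fix a graph $G$ with its costs $c$, and fix a feasible point. By (\ref{eq:c1}), the words in $J_1^t$ contribute exactly $1$ to $c^Ty$. For any other word, (\ref{eq:c2}) bounds $y_w$ by the sum of $d_{a_ib_i}$ over its letters in $J_2$. Since $\sum_{j\in J}c_j=2+K=5$,
\[
c^Ty\le1+3t\,5^{t-1}\,\E_G\,d_{uv}.
\]
If $\uncut(G)\ge1/3$, then Lemmas~\ref{lem:power} and~\ref{lem:block} give $c^Ty\ge\nu^t/(2^t-\epsilon)\ge\lambda$. Hence
\[
\E_G\,d_{uv}\ge\eta_0\triangleq\frac{\lambda-1}{3t\,5^{t-1}}>0 .
\]
The maximum cut is at least $1/2$, so the ratio for $G$ is at most $2-2\eta_0$. If $\uncut(G)<1/3$, the ratio is at most $3/2$. The integrality gap is thus bounded by a constant less than $2$. Theorem~\ref{thm:kmr} and $m=|V|^{O(1)}$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delta}}
Let $r=\Delta^2-1$. Consider the directed graph on $\Z/r\Z$ with arcs $a_i:i\to i+1$ and $b_i:i\to i+\Delta$. For a circulation $f$, whose values may have either sign, define
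\[
\alpha(f)=\sum_if(a_i),\qquad\beta(f)=\sum_if(b_i),\qquad
g=\frac{\Delta\alpha+\beta}{r},\qquad h=\frac{\alpha+\Delta\beta}{r}.
\]
A cycle of the underlying undirected graph is identified with its signed indicator vector.

\begin{lemma}\label{lem:torus}
On every cycle, $g$ and $h$ are integers of magnitude at most $\Delta$. If $f$ and $f'$ are distinct fundamental cycles of one spanning tree, then $|g(f)h(f')-h(f)g(f')|\le1$.
\end{lemma}
\begin{proof}
A cycle returns to its start, so $\alpha+\Delta\beta\equiv0\pmod r$. Multiplying by $\Delta$ gives $\Delta\alpha+\beta\equiv0\pmod r$. A cycle also has at most $r$ arcs, so $|\alpha|+|\beta|\le r$. This proves the first statement.

Let $\Lambda=\{(p,q)\in\Z^2:p+\Delta q\equiv0\pmod r\}$, a lattice of index $r$. The graph is the square grid modulo $\Lambda$, so it is embedded in the torus $\R^2/\Lambda$. The homology class of a cycle is $(\alpha,\beta)\in\Lambda$. The map $(\alpha,\beta)\mapsto(g,h)$ sends $\Lambda$ into $\Z^2$ and has determinant $1/r$. Hence it is an isomorphism from $\Lambda$ onto $\Z^2$. Consequently $g(f)h(f')-h(f)g(f')$ is, up to sign, the algebraic intersection number of $f$ and $f'$ \cite[Section 1.2.3]{FM}. Contracting the spanning tree to a point leaves a torus, on which the two cycles become simple closed curves with exactly one common point. Their intersection number is therefore $0$ or $\pm1$.
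\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Fix a spanning tree, and parametrize the circulations $f$ by their values $x\in\R^n$ on the $n=r+1$ other arcs. The rows of $A$ are the following linear forms in $x$:
\begin{itemize}
\item $g(f)$, which is row $k$;
\item $M$ copies of $h(f)$ and $M$ copies of each $f(a_i)$;
\item one copy of each $f(b_i)$.
\end{itemize}
By Lemma~\ref{lem:torus}, $A$ is an integer matrix.

\emph{Subdeterminants.} The rows of $A$ include those of the identity matrix, so it suffices to bound the nonzero $n\times n$ minors. Such a minor uses $e\in\{0,1,2\}$ of the forms $g,h$, and $n-e$ linearly independent arc forms. The signed sum of a circulation over a cut is zero, so these $n-e$ arcs contain no cut. Hence some spanning tree $T$ avoids them.

The fundamental cycles of any spanning tree form a basis of the integer circulations. Changing coordinates to those of $T$ therefore preserves the magnitude of the minor. It also turns the $n-e$ arc forms into distinct unit rows. What remains is an $e\times e$ determinant of values of $g$ or $h$ on fundamental cycles of $T$. By Lemma~\ref{lem:torus}, its magnitude is at most $\Delta$.

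\emph{A sparse attack.} The circulation with $f(a_i)=0$ and $f(b_i)=1$ for all $i$ has $g=1$ and $h=\Delta$. Hence $\sigma\le1+M+r=M+\Delta^2$.

\emph{The $l_1$ solution.} The definitions give $h+\alpha=\Delta g$. Thus every attack satisfies
\[
\|z\|_1=1+M\Big(|h(f)|+\sum_i|f(a_i)|\Big)+\sum_i|f(b_i)|\ \ge\ 1+M\Delta+\sum_i|f(b_i)| .
\]
The value $1+M\Delta$ requires $f(b_i)=0$ for all $i$. Then $f$ is constant on the arcs $a_i$, and $g=1$ forces $f(a_i)=h(f)=1/\Delta$. This attack has norm $1+M(r+1)/\Delta=1+M\Delta$, so it is the unique optimum. Its cardinality is $1+M\Delta^2$.

Letting $M\to\infty$ and applying Proposition~\ref{prop:upper} gives the last statement of the theorem.
\end{proof}

\section{Numerical Demonstration}\label{sec:num}
The case $\Delta=2$ of Theorem~\ref{thm:delta} can be worked out by hand. Take the spanning tree $\{a_0,a_1\}$ and $x=(f(a_2),f(b_0),f(b_1),f(b_2))$. Apart from the three rows $x(2)$, $x(3)$ and $x(4)$, the distinct rows are
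\[
\begin{bmatrix}g\\h\\f(a_0)\\f(a_1)\\f(a_2)\end{bmatrix}=
\begin{bmatrix}2&-1&1&1\\1&0&1&1\\1&-1&1&0\\1&-1&0&1\\1&0&0&0\end{bmatrix}x .
\]
Let each of the last four rows occur $M=100$ times. The $l_1$ approach returns $x=(1/2,0,0,0)$, whose attack has norm $201$ and uses $401$ meters. The choice $x=(0,1,1,1)$ has the slightly larger norm $204$, but it uses only $104$ meters. Allowing subdeterminants $\pm2$ thus already costs a factor close to four.

\section{Conclusion}
The exactness result of \cite{SSJ} is the first of a sequence of tight guarantees. For dynamic range $\rho=2,4,8,\ldots$, $l_1$ relaxation achieves the factor $\rho$. No linear relaxation of polynomial size achieves a smaller constant for all meter costs. Under the Unique Games Conjecture and ${\rm P}\ne{\rm NP}$, no polynomial-time algorithm does either. For integer matrices with subdeterminants bounded by $\Delta$, the worst-case factor of $l_1$ relaxation is $\Delta^2$. The best factor achievable in polynomial time is left open for other values of $\rho>2$, and as a function of $\kappa$ or $\Delta$.

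\section*{Appendix}
\subsection*{A. Proof of Proposition~\ref{prop:upper}}
Let $c\ge0$, and let the attack $z$ minimize $\sum_jc_j|z(j)|$. If $z$ is not minimal, Gaussian elimination finds a nonzero $d\in W$ with $d(k)=0$ and $\supp d\subseteq\supp z$. Along $\pm d$ the objective is affine until an entry vanishes, so by optimality it is constant there. Move until an entry vanishes, and repeat. After at most $m$ steps this gives an optimal attack $z^\star$ that is minimal.

Every nonzero entry of $z^\star$ has magnitude at least $\delta$, so the optimal value is at least $\delta\sigma_c$. This bounds the gap of the relaxation $-\gamma y\le Ax\le\gamma y$ by $\gamma/\delta$. For unit costs, let $z^0$ be a sparsest attack. It is minimal, and so
\[
\delta\|z^\star\|_0\le\|z^\star\|_1\le\|z^0\|_1\le\gamma\sigma .
\]

For the last statement, delete dependent columns so that $A$ has full column rank. A minimal attack $z$ is determined by its zero entries and by $z(k)=1$. Hence row $k$ and some rows on which $z$ vanishes form a nonsingular square matrix $F$. By Cramer's rule $z(j)=\det F_j/\det F$, where $F_j$ has row $j$ in place of row $k$. All nonzero magnitudes therefore lie in $[1/\Delta,\Delta]$. \qed

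\subsection*{B. Proof of Proposition~\ref{prop:two}}
The minimal supports of nonzero vectors in $W$ are the circuits of a matroid, and the minimal attacks correspond to the circuits containing $k$. Only the connected component of $k$ matters, so assume that the matroid is connected.

Suppose that it is not binary. By the theorems of Tutte and Bixby \cite{Bixby,Oxley}, it has a $U_{2,4}$ minor containing $k$. The minor corresponds to a two-dimensional space $W'\subset\R^4$ whose nonzero vectors have at most one zero entry. Every support-minimal vector of $W'$ is the restriction of one of $W$. On the line $\{z\in W':z(k)=1\}$, the other three coordinates are affine functions that vanish at distinct points $p_1<p_2<p_3$. These points are restrictions of minimal attacks. The coordinates that vanish at $p_1$ and $p_3$ take nonzero values in the ratios
\[
\frac{p_3-p_1}{p_2-p_1}\qquad\text{and}\qquad\frac{p_3-p_1}{p_3-p_2}.
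\]
One of these is at least $2$, a contradiction.

The matroid is thus binary and representable over $\R$, so it is regular. Its real representation is unique up to row operations and scaling \cite{Oxley}. Hence a scaling of the coordinates makes $W$ the kernel of a totally unimodular matrix, and this scaling can be found in polynomial time \cite[Section 5.1]{ENV}. It preserves $\sigma$ and makes the dynamic range equal to one. Proposition~\ref{prop:upper} now applies. \qed

\subsection*{C. Proof of Proposition~\ref{prop:complex}}
Take a connected graph with terminals $v_0,v_1,v_2$. The least number of edges whose removal separates the terminals pairwise is NP-hard to approximate within some constant greater than one \cite{DJPSY}. Let $U$ be the set of other vertices, $J$ the set of edges, and $\omega=e^{{\rm i}\pi/3}$. Extend $f\in\mathbb C^U$ by $f(v_0)=0$, $f(v_1)=\tau$ and $f(v_2)=\omega\tau$, and put $R_{uv}(\tau,f)=f(u)-f(v)$. Build $A$ from this block as in Definition~\ref{def:matrix}.

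With unit costs, $\nu$ is the size of the smallest separating edge set. The proof of Lemma~\ref{lem:power} gives $\sigma=1+\nu^t$. An approximation of $\sigma$ within a factor $C$ thus yields one of $\nu$ within $(2C)^{1/t}$, which is NP-hard for a large constant $t$.

It remains to control the subdeterminants. The graph is connected, so $A$ has full column rank. Repeat the proof of Lemma~\ref{lem:range} with two changes. Let $\phi$ send $L_w(x)$ to $1$, $\omega L_w(x)$ to $\omega$ and all other numbers to $0$. Replace $\sign$ by the indicator of being nonzero. The points $0,1,\omega$ are at mutual distance one. It follows that in each support-minimal vector of the column space, all nonzero entries have the same modulus.

For any nonsingular $n\times n$ submatrix $F$, the columns of $AF^{-1}$ are support-minimal and contain a one. So the entries of $AF^{-1}$ have modulus $0$ or $1$. These entries are the factors by which $\det F$ changes when one row is exchanged. Any two bases are connected by such exchanges, so all nonzero $n\times n$ minors of $A$ have equal modulus. Therefore every subdeterminant of $AF^{-1}$ has modulus $0$ or $1$, and this matrix has the same attacks as $A$. \qed

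\begin{thebibliography}{99}
\bibitem{LNR} Y. Liu, P. Ning, and M. K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' in \emph{Proc. ACM CCS}, 2009.
\bibitem{STJ} H. Sandberg, A. Teixeira, and K. H. Johansson, ``On security indices for state estimators in power networks,'' in \emph{First Workshop on Secure Control Systems}, 2010.
\bibitem{HJJSS} J. M. Hendrickx, K. H. Johansson, R. M. Jungers, H. Sandberg, and K. C. Sou, ``Efficient computations of a security index for false data attacks in power networks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{SSJ} K. C. Sou, H. Sandberg, and K. H. Johansson, ``On the exact solution to a smart grid cyber-security analysis problem,'' arXiv:1201.5019, 2012.
\bibitem{Khot} S. Khot, ``On the power of unique 2-prover 1-round games,'' in \emph{Proc. STOC}, 2002.
\bibitem{OAI} OpenAI, ``The Unique Games Theorem,'' preprint, github.com/openai/math, Sept. 2026.
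\bibitem{KM} T. Kitahara and S. Mizuno, ``A bound for the number of different basic solutions generated by the simplex method,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{ENV} F. Ekbatani, B. Natura, and L. A. V\'egh, ``Circuit imbalance measures and linear programming,'' arXiv:2108.03616, 2021.
\bibitem{ABSS} S. Arora, L. Babai, J. Stern, and Z. Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput. Syst. Sci.}, vol. 54, 1997.
\bibitem{AK} E. Amaldi and V. Kann, ``On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems,'' \emph{Theoret. Comput. Sci.}, vol. 209, 1998.
\bibitem{LW} E. Lee and M. Wahlstr\"om, ``LP-branching algorithms based on biased graphs,'' arXiv:1610.06060.
\bibitem{KT} J. Kleinberg and \'E. Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol. 49, 2002.
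\bibitem{Hol} T. Holenstein, ``Parallel repetition: Simplification and the no-signaling case,'' \emph{Theory Comput.}, vol. 5, 2009.
\bibitem{LMW} H. Lin, V. Mirrokni, and D. P. Woodruff, ``The condition-number barrier in sparse least squares,'' arXiv:2608.02588, 2026.
\bibitem{AFJ} M. Aprile, S. Fiorini, G. Joret, S. Kober, M. T. Seweryn, S. Weltge, and Y. Yuditsky, ``Integer programs with nearly totally unimodular matrices: The cographic case,'' arXiv:2407.09477, 2024.
\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, ``Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?'' \emph{SIAM J. Comput.}, vol. 37, 2007.
\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz, ``Noise stability of functions with low influences: Invariance and optimality,'' \emph{Ann. of Math.}, vol. 171, 2010.
\bibitem{KMR} P. K. Kothari, R. Meka, and P. Raghavendra, ``Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs,'' in \emph{Proc. STOC}, 2017; arXiv:1610.02704.
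\bibitem{FM} B. Farb and D. Margalit, \emph{A Primer on Mapping Class Groups}. Princeton Univ. Press, 2012.
\bibitem{Bixby} R. E. Bixby, ``$l$-matrices and a characterization of binary matroids,'' \emph{Discrete Math.}, vol. 8, 1974.
\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford Univ. Press, 2011.
\bibitem{DJPSY} E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, ``The complexity of multiterminal cuts,'' \emph{SIAM J. Comput.}, vol. 23, 1994.
\end{thebibliography}
\end{document}
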